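# Known Features Need Fewer Edges: Optimal Sparsity–Error Bounds for Graph Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) are often accelerated by removing edges in a way that depends on the node features. For scale-free graphs with Gaussian features, the main theorem of Unifews (Liao et al., 2025) gives error $O(\eta(1-\eta)^{-t})$ at edge sparsity $\eta$. Spectral sparsifiers, which ignore the features, reach error $\xi$ with $O(n/\xi^2)$ edges. We determine, up to an absolute constant, how many reweighted edges are needed in the worst case to preserve the smoothing and propagation of $f$ given features, for every accuracy and depth. At bounded depth the answer is $\Theta\big(nf\log(1+\frac1{f\xi^2})\big)$, so the error decays exponentially in the retained degree. For one feature and all depths at once it is $\Theta(n\xi^{-2/3})$. The construction is deterministic, needs no distributional assumption, and also has spectral error of optimal order.

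## 1. Introduction

A GNN repeatedly multiplies node features by a diffusion matrix, at a cost proportional to the number of edges. Sparsification lowers this cost, and its basic theoretical question is how the error grows with the fraction $\eta$ of removed edges.

Liao et al. (2025) study this question for Unifews, which discards messages of small magnitude. Their Theorem 4.2 states that the pruned Laplacian has additive spectral error $\epsilon=O(\eta(1-\eta)^{-t})$. Here the features are Gaussian, the degrees follow a power law with exponent $\alpha\in(2,3)$, and $t=1/(\alpha-1)\in(\frac12,1)$. They deduce error $O(\epsilon)$ for graph smoothing and multi-hop propagation. Classical spectral sparsifiers achieve $\epsilon=O(k^{-1/2})$ with $kn$ edges, without looking at the features. Neither result shows how much knowing the features can help.

We answer this question by choosing the surviving weights so that the perturbation is small in norm and also cancels on the directions through which the features travel. The output error then falls far below the spectral error. At large depth a second-order effect remains, and we prove that no choice of weights removes it.

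Our contributions are threefold. (1) For graphs with $d$ edges per node, we replace the bound of Unifews by $\epsilon=O(\sqrt{\eta/((1-\eta)d)})$ and show that reweighting is necessary for this. (2) We prove that the propagation error of the same sparsifier is exponentially smaller than $\epsilon$ at bounded depth, and is $O(k^{-3/2})$ at all depths when $f$ is fixed. (3) We prove a matching lower bound for every edge budget, feature dimension and depth. The first item follows fairly directly from known tools. The other two are the main results.

## 2. Preliminaries and Related Works

### 2.1 GNN Architecture

**Graph Notation.** Let $\mathcal G$ be an undirected graph with $n$ nodes and a set $\mathcal E$ of $m$ edges with weights $w_e>0$, and put $d=m/n$. Self-loops of any nonnegative weight are allowed and are not counted in $\mathcal E$. Let $A$ be the adjacency matrix including loops, and assume $D=\operatorname{diag}(A\mathbf 1)\succ0$. Put $T=D^{-1/2}AD^{-1/2}$ and $L=I-T$. For $e=\{u,v\}$ let $b_e^\pm=D^{-1/2}(\mathbf 1_u\pm\mathbf 1_v)$, so that $L=\sum_e w_eb_e^-(b_e^-)^\top$.

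Unmarked norms are Euclidean or spectral. The letters $a$ and $C$ denote small and large positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

**Decoupled GNN.** Given features $X\in\mathbb R^{n\times f}$, a decoupled model computes an embedding $g(L)X$ and passes it to a trainable network. SGC uses $T^lX$, and APPNP uses a weighted average of such powers.

**Sparsifiers.** A sparsifier is a vector $\hat w\in\mathbb R_{\ge0}^{\mathcal E}$, whose edges are its nonzero coordinates. Its Laplacian is $\hat L=\sum_e\hat w_eb_e^-(b_e^-)^\top$, with the original normalization $D$, and $\hat T=I-\hat L$. It is *degree-preserving* if $\sum_{e\ni u}\hat w_e=\sum_{e\ni u}w_e$ for all $u$. In that case $\hat T$ is the normalized adjacency matrix of the reweighted graph.

### 2.2 Taxonomy of Sparsification Guarantees

**Feature-Oblivious Sparsification.** Batson et al. (2012) construct spectral sparsifiers with $O(n/\epsilon^2)$ edges, which is the optimal order. Lau et al. (2024) reach this size for the stronger unit-circle approximation, which preserves all powers of $T$. Consequences of spectral approximation for smoothing and for GNN filters appear in Sadhanala et al. (2016) and Krishnagopal (2026).

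**Feature-Aware Sparsification.** The proof of the Unifews bound controls $(\hat L-L)p$ for the current embedding $p$. Sun et al. (2026) optimize independent sampling for the one-step product $LX$. They ask how many edges suffice on the Krylov space of the features, and when this is less than a spectral sparsifier needs. Babecki et al. (2023) study subgraphs that preserve low eigenpairs exactly. Carathéodory's theorem preserves $LY$ exactly with $n\operatorname{rank}Y$ edges, and this is the elementary source of the exponential rates below. We know of no earlier matching lower bound, or of an earlier $\xi^{-2/3}$ rate.

**Sparsification under Linear Constraints.** The partial coloring theorem of Reis and Rothvoss (2020) was extended to linear constraints by Jambulapati et al. (2024) and made deterministic by Lau et al. (2024); see also Friedland (2026). We use it as a black box. The idea that controlling the first-order term of an inverse leaves only a squared spectral error is used for resistance sparsifiers by Chu et al. (2018).

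## 3. Graph Smoothing under Sparsification

We use the smoothing objective and the notion of similarity adopted by Liao et al. (2025).

**Definition 3.1 (Smoothing and Spectral Similarity).** The smoothing of $x$ with coefficient $c\ge0$ is the minimizer $(I+cL)^{-1}x$ of $\|p-x\|^2+c\,p^\top Lp$. The matrix $\hat L$ is $\epsilon$-similar to $L$ if $\|\hat L-L\|\le\epsilon$.

A sparsified graph should remain valid when the coefficient or the number of hops is tuned. We therefore measure all of these errors together.

**Definition 3.2 (Propagation Error).** For a depth $K\in[1,\infty]$, put $\Lambda=1+\ln K$ and
$$\operatorname{err}_K=\sup_{g,x}\|g(\hat L)x-g(L)x\|.$$
Here $x$ ranges over unit vectors in the column space of $X$. The filter $g(\lambda)$ ranges over $(1+c\lambda)^{-1}$ for real $0\le c\le K$, and over $(1-\lambda)^l$ for integers $0\le l\le K$.

The choice $K=1$ covers the range $c\in[0,1]$ of Unifews. For any average $g$ of these filters and any weight matrix $W$, we have $\|(g(\hat L)-g(L))XW\|_F\le\operatorname{err}_K\|XW\|_F$.

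The next lemma shows that a few linear equations on a perturbation suppress its effect on the features at all scales.

**Lemma 3.3 (Smoothing with Cancellation).** *Let $0\preceq N\preceq2I$ have order $n$, let $X$ have at most $f$ orthonormal columns, and let $s>0$. There is a system of at most $160nfs$ homogeneous real linear equations in a symmetric matrix $E$ with the following property. If $E$ solves the system, $\|E\|\le\delta\le\frac16$, and $\hat N=N+N^{1/2}EN^{1/2}$, then*
$$\big\|z\big[(z+\hat N)^{-1}-(z+N)^{-1}\big]X\big\|\le Ce^{-as/\Lambda}\Big(\delta e^{-a\sqrt s}+\frac{\delta^2}{\sqrt{1+s}}\Big)$$
*for every complex $z\ne0$ with $|z|\ge1/K$ and $|\arg z|\le3\pi/4$.*

The proof is in Appendix A.1. The number of equations does not depend on $K$, even when the spectrum of $N$ occupies arbitrarily many scales.

## 4. Algorithm and Theory

The analysis has three parts:

- **Sparsity and similarity.** Reweighting gives the optimal spectral error and leaves room for many linear equations.
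- **Multi-hop bounds.** Spending those equations as in Lemma 3.3 controls all filters at once.
- **Optimality.** The resulting edge budget is best possible up to a constant factor.

### 4.1 Spectral Sparsification at a Prescribed Sparsity

We first record what pruning cannot achieve.

**Proposition 4.1 (Limits of Pruning).** *Let $\mathcal G$ be unweighted.*

*(a) Suppose $\hat T$ is obtained by zeroing a fraction $\eta$ of the nonzero entries of $T$, as in Unifews, and let $\hat L=I-\hat T$. Then $\|\hat L-L\|\ge\eta$. For $x=D^{1/2}\mathbf 1$ and $c\le1$, the smoothing error is at least $c\eta\|x\|/3$.*

*(b) If $\mathcal G$ is regular and loopless, every sparsifier with at most $(1-\eta)m$ edges has $\|\hat L-L\|\ge\min\{\frac12,\sqrt{\eta/(8(1-\eta)d)}\}$.*

Reweighting attains the order in (b), even under linear constraints. Write
$$\kappa=\min\{\eta,1-\eta\}\,d,$$
and let $C_0$ be a sufficiently large absolute constant.

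**Lemma 4.2 (Pruning under Linear Constraints).** *Let $v_e^\pm\in\mathbb R^n$ satisfy $\sum_{e\in\mathcal E}v_e^\pm(v_e^\pm)^\top\preceq I$ for both signs. Suppose $\kappa\ge C_0$, and let $\mathcal H\subseteq\mathbb R^{\mathcal E}$ be a subspace of codimension at most $\kappa n/5$. There is $y\in\mathbb R^{\mathcal E}_{\ge0}$ with at most $(1-\eta)m$ nonzero coordinates such that $y-\mathbf 1\in\mathcal H$ and, for both signs,*
$$\Big\|\sum_e(y_e-1)v_e^\pm(v_e^\pm)^\top\Big\|\le C\sqrt{\frac{\eta}{(1-\eta)d}}.$$

Both statements are proved in Appendix A.2.

### 4.2 Sparsification for Graph Propagation

**Algorithm 1.** The input is $\mathcal G,X,K,\eta$. Put $s=\kappa/f$.

1. Replace $X$ by an orthonormal basis of its column space.
2. Set $N^\pm=I\pm T$, $v_e^\pm=\sqrt{w_e}\,(N^\pm)^{\dagger/2}b_e^\pm$, and $E^\pm(y)=\sum_e(y_e-1)v_e^\pm(v_e^\pm)^\top$, where $\dagger$ denotes the pseudoinverse.
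3. Impose on each $E^\pm(y)$ the equations of Lemma 3.3 for $N^\pm$, with parameter $s/3200$.
4. Require $\hat w_e=y_ew_e$ to preserve degrees. If $s\ge C_0$, also require $\hat LX=LX$.
5. Obtain $y$ from Lemma 4.2 under these equations and return $\hat w$.

**Theorem 4.3 (Bound for Feature-Aware Sparsification).** *Let $\mathcal G$, $X\in\mathbb R^{n\times f}$ and $K\in[1,\infty]$ be arbitrary, and suppose $\kappa\ge C_0$. Put*
$$s=\frac\kappa f,\qquad \epsilon=C\sqrt{\frac{\eta}{(1-\eta)d}}.$$
*Algorithm 1 returns a degree-preserving sparsifier with at most $(1-\eta)m$ edges such that:*

*(i) $\hat L$ is $\epsilon$-similar to $L$;*

*(ii) $\hat LX=LX$ whenever $s\ge C_0$;*

*(iii) the propagation error satisfies*
$$\operatorname{err}_K\le e^{-as/\Lambda}\Big(\epsilon\,e^{-a\sqrt s}+\frac{\epsilon^2}{\sqrt{1+s}}\Big).$$

The proof is in Appendix A.3.

**Approximation Bound.** To compare with Unifews, write
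$$\epsilon=\frac{C}{\sqrt{\eta d}}\cdot\eta(1-\eta)^{-1/2}.$$
The exponent $t>\frac12$ is replaced by $\frac12$, and there is a further gain of order $\sqrt{\eta d}$. By (ii), the quantity $(\hat L-L)p$ bounded in the Unifews proof vanishes on the given features. By (iii), the propagation error improves on the $O(\epsilon)$ guarantee of both Unifews and spectral sparsifiers.

The condition $\kappa\ge C_0$ excludes only the extremes. Suppose $d\ge2C_0$. If $\eta<C_0/d$, running the algorithm at sparsity $C_0/d$ gives $\epsilon=O(1/d)$, which deleting one edge of a regular graph already costs. If $(1-\eta)d<C_0$, constant spectral error is unavoidable by Proposition 4.1(b).

**Complexity Analysis.** The algorithm is deterministic. In exact real arithmetic it uses polynomially many operations and spectral decompositions. Afterwards each hop costs $O(((1-\eta)m+n)f)$.

### 4.3 The Optimal Edge Budget

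Fix $f$ and $K$. Let $R(k)$ be the supremum, over all $\mathcal G$ and $X$, of the infimum of $\operatorname{err}_K$ over sparsifiers with at most $kn$ edges. Define
$$\Psi(k)=e^{-k/(f\Lambda)}\left(\frac{e^{-\sqrt{k/f}}}{\sqrt k}+\frac1{k\sqrt{1+k/f}}\right).$$

**Theorem 4.4 (Optimal Trade-off).** *For all $f\ge1$, $K\in[1,\infty]$ and integers $k\ge2C_0$,*
$$\Psi(Ck)\le R(k)\le\Psi(k/C).$$
*The lower bound holds for every integer $k\ge1$ and on arbitrarily large graphs. It uses only the smoothing filters and does not assume degree preservation.*

**Corollary 4.5 (Edges per Node).** *For $0<\xi\le\frac13$, the least positive integer $k^*$ with $R(k^*)\le\xi$ satisfies $k^*\asymp\Psi^{-1}(\xi)$. In particular:*

| Regime | Order of $k^*$ |
|---|---|
| $K=O(1)$ | $f\ln\big(1+1/(f\xi^2)\big)$ |
| $K<\infty$ and $\xi\le(2f\Lambda)^{-3}$ | $f\,(1+\ln K)\ln(1/\xi)$ |
| $K=\infty$ and $\xi\le f^{-2}$ | $f^{1/3}\xi^{-2/3}$ |

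The proofs are in Appendices A.4 and A.5. The two terms of $\Psi$ have different causes. The first arises because very accurate smoothing outputs determine the graph itself. The second arises because a node with few neighbors returns too much of each neighbor's signal to that same neighbor.

## 5. Conclusion

We have determined the worst-case number of edges needed to preserve the smoothing and propagation of given features. For a fixed number of features, the dependence on accuracy drops from $\xi^{-2}$ to $\log(1/\xi)$ at bounded depth, and to $\xi^{-2/3}$ at unbounded depth.

**Limitation.** The guarantees concern a reweighting algorithm. By Proposition 4.1 they cannot hold for the threshold rule of Unifews, which is much cheaper to run. We treat linear propagation, not networks with activations between hops, and report no experiments. The lower bound keeps the normalization $D$ fixed and uses weighted self-loops, which are very heavy when $K$ is large.

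## References

- C. Babecki, S. Steinerberger, R. R. Thomas. Spectrahedral geometry of graph sparsifiers. arXiv:2306.06204, 2023.
- J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41(6), 2012.
- T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. *FOCS*, 2018.
- O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917, 2026.
- A. Jambulapati, V. Reis, K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. *SODA*, 2024.
- S. Krishnagopal. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.
- L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.
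- N. Liao, Z. Yu, R. Zeng, S. Luo. Unifews: You need fewer operations for efficient graph neural networks. *ICML*, 2025. arXiv:2403.13268.
- V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.
- V. Sadhanala, Y.-X. Wang, R. J. Tibshirani. Graph sparsification approaches for Laplacian smoothing. *AISTATS*, 2016.
- J. Z. Sun, Z. Wang, K. Xu. Feature-aware edge sampling for approximate one-step Laplacian propagation. arXiv:2611.16169, 2026.

## A. Detailed Proofs

### A.1 Proof of Lemma 3.3

For $\lambda\ge0$ and $|\arg z|\le3\pi/4$,
$$|z+\lambda|^2\ge|z|^2+\lambda^2-\sqrt2|z|\lambda\ge(|z|+\lambda)^2/7.\tag{1}$$
Put $\phi=\sqrt z\,N^{1/2}(z+N)^{-1}$ and $\psi=N(z+N)^{-1}$. By (1), $\|\phi\|\le2$ and $\|\psi\|\le3$, so $\|E\psi\|\le\frac12$. The Woodbury identity gives
$$z\big[(z+\hat N)^{-1}-(z+N)^{-1}\big]=-\phi(I+E\psi)^{-1}E\phi=-\phi E\phi+\phi(I+E\psi)^{-1}E\psi E\phi.$$
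The quantity to be bounded is therefore at most
$$\|\phi E\phi X\|+12\delta\|E\phi X\|.\tag{2}$$

**Spectral Bands.** Let $B_j=2^{1-j}$ for $j\ge0$, and split $(0,2]$ into the bands $(B_j/2,B_j]$. If $K<\infty$, stop at the first $j$ with $B_j\le1/K$ and take $(0,B_j]$ as the last band. There are then at most $3\Lambda$ bands. Let $\Pi_j$ be the spectral projector of $N$ for band $j$. Since $\phi$ vanishes on $\ker N$, we have $\phi=\sum_j\phi\Pi_j$.

On band $j$, including the last one, $|z|+\lambda\ge(|z|+B_j)/2$. Put $\omega_j=\min\{B_j/|z|,|z|/B_j\}^{1/2}$. Using (1),
$$\|\phi\Pi_j\|\le6\omega_j,\qquad \sum_j\omega_j\le\sum_j\sqrt{\omega_j}\le C,\qquad \omega_i\omega_j\le2^{-|i-j|/2}.\tag{3}$$

For a real matrix $Y=\Pi_jY$ and an integer $r\ge0$, let $V(Y,r)$ be the span of the columns of $N^{i+1/2}Y$ for $0\le i<2r$. It does not depend on $z$, and its dimension is at most $2r\operatorname{rank}Y$.

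Let $Q(\lambda)=1-(z+\lambda)(\bar z+\lambda)/(|z|+B_j)^2$. By (1), $0\le Q\le\gamma:=27/28$ on band $j$. Moreover $(1-Q(\lambda)^r)/(z+\lambda)$ is a polynomial of degree less than $2r$. Writing $\phi Y=\phi(I-Q(N)^r)Y+\phi Q(N)^rY$, we obtain
$$\phi Y=Y'+Y'',\qquad\|Y''\|\le6\omega_j\gamma^r\|Y\|,\tag{4}$$
where the columns of $Y'$ lie in the complex span of $V(Y,r)$.

**First Family of Equations.** Let $r_1=\lfloor\sqrt s\rfloor$. Require $\Pi_iE$ to vanish on $V(\Pi_jX,r_1)$ whenever $|i-j|\le r_1$. Because $\sum_i\operatorname{rank}\Pi_i\le n$, this takes at most $n(2r_1+1)2r_1f\le6nfs$ equations.

Expand $\phi E\phi X=\sum_{i,j}\phi\Pi_iE\phi\Pi_jX$. By (4), a term with $|i-j|\le r_1$ has norm at most $36\delta\omega_i\omega_j\gamma^{r_1}$. By (3), every other term has norm at most $36\delta\,2^{-r_1/4}\sqrt{\omega_i\omega_j}$. Summing gives
$$\|\phi E\phi X\|\le C\delta e^{-a\sqrt s}.\tag{5}$$

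**Second Family of Equations.** Let $\rho=s^{-1/2}$. Use the singular value decomposition to write $\Pi_jX=\sum_{p\ge0}X_{jp}$. Here $X_{j0}$ collects the singular values at most $\rho$, and for $p\ge1$, $X_{jp}$ collects those in $(2^{p-1}\rho,2^p\rho]$. Since $\sum_j\|\Pi_jX\|_F^2\le f$, we have $\sum_j\operatorname{rank}X_{jp}\le4^{1-p}fs$ for $p\ge1$.

Let $r_0=\lfloor s/\Lambda\rfloor$, which is $0$ if $K=\infty$. Require $E$ to vanish on every $V(X_{jp},r_0+40p)$. These spaces have total dimension at most
$$6fs+80fs\sum_{p\ge1}p4^{1-p}\le149fs,$$
so this takes at most $149nfs$ equations. Since $\gamma^{40}\le\frac14$, (4) gives
$$\|E\phi X\|\le6\delta\gamma^{r_0}\sum_j\omega_j\sum_{p\ge0}4^{-p}\min\{1,2^p\rho\}\le\frac{C\delta e^{-as/\Lambda}}{\sqrt{1+s}}.\tag{6}$$

In particular $\|\phi E\phi X\|\le C\delta e^{-as/\Lambda}$. The geometric mean of this bound and (5) controls the first term of (2), and (6) controls the second. ∎

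### A.2 Proofs of Proposition 4.1 and Lemma 4.2

**Proof of Proposition 4.1.** (a) Let $x=D^{1/2}\mathbf 1$, so $Lx=0$. Then $\|x\|^2$ is the number of nonzero entries of $T$, and $x^\top\hat Lx=x^\top(T-\hat T)x$ is the number removed. Hence $\|(\hat L-L)x\|=\|\hat Lx\|\ge\eta\|x\|$. As $0\le\hat T\le T$ entrywise, $\|\hat T\|\le1$. Thus $I+c\hat L$ is invertible with norm at most $3$, and the smoothing error $\|c(I+c\hat L)^{-1}\hat Lx\|$ is at least $c\eta\|x\|/3$.

(b) Every degree is $2d$. Suppose $\|\hat L-L\|\le\frac12$, and let $\bar w=\sum_e\hat w_e/m$. Since $\operatorname{tr}(\hat L-L)=n(\bar w-1)$, we have $\bar w\ge\frac12$. By Cauchy–Schwarz,
$$\sum_e(\hat w_e-1)^2\ge m\Big(\frac{\bar w^2}{1-\eta}-2\bar w+1\Big)\ge\frac{m\bar w^2\eta}{1-\eta}.$$
The claim follows from $n\|\hat L-L\|^2\ge\|\hat L-L\|_F^2\ge2\sum_e(\hat w_e-1)^2/(2d)^2$. ∎

For Lemma 4.2 we use the following result.

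**Partial Coloring (Lau et al., 2024, Theorem 1.1).** *Let $M_1,\dots,M_q$ be symmetric matrices of order $n'$ with $\sum_i|M_i|\preceq I$, and let $\mathcal H'\subseteq\mathbb R^q$ be a subspace of dimension at least $4q/5$. A deterministic polynomial-time algorithm finds $x\in\mathcal H'\cap[-1,1]^q$ with $\|\sum_ix_iM_i\|\le16\sqrt{n'/q}$ and $\Omega(q)$ coordinates equal to $\pm1$.*

**Proof of Lemma 4.2.** Let $M_e=v_e^-(v_e^-)^\top\oplus v_e^+(v_e^+)^\top$, of order $2n$.

*Pruning within a subset.* Suppose $F\subseteq\mathcal E$ and $\sum_{e\in F}M_e\preceq\beta I$. We reduce the support in $F$ to at most $\kappa n$ edges, with error $C\beta/\sqrt\kappa$, by the iteration of Reis and Rothvoss (2020).

Start from $y=\mathbf 1$. While $y$ has $q>\kappa n$ nonzero coordinates in $F$, apply partial coloring to the corresponding matrices $y_eM_e/(2\beta)$. Use the subspace of those $x$ for which $(y_ex_e)_e$, extended by zero, lies in $\mathcal H$. Its codimension is at most $q/5$. Negating $x$ if necessary, $\Omega(q)$ of its coordinates equal $-1$. Replace $y_e$ by $y_e(1+x_e)$.

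The step changes $\sum_ey_eM_e$ by at most $32\beta\sqrt{2n/q}$ in norm. The values of $q$ decrease geometrically and exceed $\kappa n$, so the accumulated change is always at most $C\beta/\sqrt\kappa\le\beta$. By induction $\sum_{e\in F}y_eM_e\preceq2\beta I$ throughout, which justifies each step.

If $\eta\ge\frac14$, take $F=\mathcal E$ and $\beta=1$. This proves the lemma in that case, because $\kappa n\le(1-\eta)m$ and $1/\kappa\asymp\eta/((1-\eta)d)$.

*Choosing the subset when $\eta<\frac14$.* We use the upper barrier of Batson et al. (2012). The vectors $v_e=(v_e^-,v_e^+)/\sqrt2$ satisfy $\sum_ev_ev_e^\top\preceq I$. We maintain $S=\sum_{e\in F}v_ev_e^\top\prec uI$ and $\operatorname{tr}(uI-S)^{-1}\le m/4$, starting from $F=\emptyset$ and $u=8n/m$.

Put $u'=u+4/m$, $U=(u'I-S)^{-1}$ and $\Delta=\operatorname{tr}(uI-S)^{-1}-\operatorname{tr}U$. Then $\Delta\ge(4/m)\operatorname{tr}U^2$, so
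$$\sum_e\big(v_e^\top U^2v_e/\Delta+v_e^\top Uv_e\big)\le m/2.$$
While $|F|<m/2$, some $e\notin F$ has summand at most $1$. By the Sherman–Morrison formula, adding it to $F$ and replacing $u$ by $u'$ preserves both invariants.

Stop at $|F|=\lceil2\eta m\rceil$. Then $u=(8n+4|F|)/m=O(\eta)$, since $\eta m=\kappa n\ge n$. The diagonal blocks of $S$ show that $\beta=2u$ is admissible. Pruning within $F$ removes at least $\eta m$ edges, with error $O(\eta/\sqrt{\eta d})=O(\sqrt{\eta/d})$. ∎

### A.3 Proof of Theorem 4.3

We have $0\preceq N^\pm\preceq2I$ and $\sum_ew_eb_e^\pm(b_e^\pm)^\top\preceq N^\pm$. Hence the vectors $v_e^\pm$ satisfy the hypothesis of Lemma 4.2, and $b_e^\pm$ lies in the range of $N^\pm$.

The equations in Algorithm 1 are homogeneous and linear in $y-\mathbf 1$. Their number is at most
$$\kappa n/10+n+\kappa n/C_0\le\kappa n/5.$$
Lemma 4.2 therefore applies and gives $\|E^\pm\|\le\delta:=C\sqrt{\eta/((1-\eta)d)}$. For large $C_0$ we have $\delta\le C/\sqrt\kappa\le\frac16$.

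Degree preservation says that $\sum_e(\hat w_e-w_e)\big(b_e^+(b_e^+)^\top+b_e^-(b_e^-)^\top\big)=0$. Consequently
$$I\pm\hat T=N^\pm+(N^\pm)^{1/2}E^\pm(N^\pm)^{1/2}.$$
This gives $\|\hat L-L\|\le2\delta$, which is (i). Part (ii) was imposed.

Let $\mathcal B$ be the bound of Lemma 3.3 at parameter $s/3200$. Taking $N=N^-$ and $z=1/c$ bounds the error of every smoothing filter by $\mathcal B$.

Now let $1\le l\le K$. Let $\Gamma$ be the curve from $-i$ to $i$ formed by the arc $|\zeta-1|=1/l$, $|\arg(\zeta-1)|\le3\pi/4$, and the two segments $\zeta=1+\rho e^{\pm3\pi i/4}$, $1/l\le\rho\le\sqrt2$. The closed curve $\Gamma\cup(-\Gamma)$ surrounds $[-1,1]$, which contains the spectra of $T$ and $\hat T$.

For $\zeta\in\Gamma$ and $z=\zeta-1$, we have $\zeta-T=z+N^-$ and $-\zeta-T=-(z+N^+)$, and likewise for $\hat T$. Cauchy's formula and Lemma 3.3 give
$$\|(\hat T^l-T^l)X\|\le\frac{\mathcal B}\pi\int_\Gamma\frac{|\zeta|^l}{|\zeta-1|}\,|d\zeta|.$$
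On the arc, $|\zeta|^l\le e$. On the segments, $|\zeta|^2=1-\sqrt2\rho+\rho^2\le1$, and $|\zeta|^l\le e^{-l\rho/3}$ when $\rho\le1/\sqrt2$. So the integral is bounded by an absolute constant, and $\operatorname{err}_K\le C\mathcal B$. Taking $\epsilon$ to be a large constant multiple of $\delta$ proves (iii). ∎

### A.4 Proof of Theorem 4.4

The function $\Psi$ is decreasing and satisfies
$$\Psi(bk)\le b^{-1/2}\Psi(k)\qquad(b\ge1).\tag{7}$$
Constant factors can therefore be moved into its argument.

For the upper bound, keep $\mathcal G$ if $d\le k$. Otherwise apply Theorem 4.3 with $(1-\eta)d=k/2$. Then $\kappa=k/2$ and $\epsilon=O(k^{-1/2})$, so $\operatorname{err}_K\le\Psi(k/C)$.

The rest of this section proves the lower bound. We first show that accurate smoothing of one signal forces all its eigencomponents to be nearly preserved. The tool is classical interpolation by Blaschke products.

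**Lemma A.1 (Isolating Eigenvectors).** *Let $L,\hat L\succeq0$, $r\ge1$ and $\tau\ge0$. Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $L$ with eigenvalues $\lambda_i>0$. Suppose that the numbers $\ln(\lambda_i+\tau)$ are pairwise at least $1/r$ apart, and that $\lambda_i+2\tau\ge1/K$. If $x=p^{-1/2}\sum_iu_i$ has smoothing error at most $\xi$ for every $c\le K$, then for every $i$,*
$$\|(\hat L-\lambda_i)(\hat L+\lambda_i+2\tau)^{-1}u_i\|\le\sqrt p\,e^{Cr}\xi.$$

*Proof.* Put $z_j=\lambda_j+\tau$. For $z\ge\min_jz_j$, the function $z/(z+\tau+\lambda)$ is a smoothing filter with $c\le K$, multiplied by a factor at most $1$. Thus any finite sum $g(t)=\sum_z\alpha_z\,z/(z+t)$ over such $z$ satisfies
$$\|g(\hat L+\tau)x-g(L+\tau)x\|\le\xi\sum_z|\alpha_z|.\tag{8}$$

If the logarithms of the elements of a finite set $Z$ are pairwise at least $1/r'$ apart, then for $z\in Z$,
$$\prod_{z'\in Z\setminus\{z\}}\Big|\frac{z'+z}{z'-z}\Big|\le\prod_{l\ge1}\coth^2\frac l{2r'}\le\exp\Big(4r'\int_0^\infty\ln\coth t\,dt\Big)\le e^{5r'},\tag{9}$$
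since the integral equals $\pi^2/8$.

Fix $i$, and let $\zeta=z_ie^{1/(3r)}$ and $\zeta'=z_ie^{2/(3r)}$. Define
$$\beta(t)=\frac{\zeta'}{\zeta'+t}-\frac\zeta{\zeta+t},\qquad g_0(t)=\beta(t)\prod_{j\ne i}\frac{z_j-t}{z_j+t},\qquad\sigma(t)=\frac{z_i-t}{z_i+t},\qquad g_1=\sigma g_0.$$
We have $z_i/(3r)\le\zeta'-\zeta\le z_i$ and $\zeta'\le2z_i$. Both $|z_j-\zeta|$ and $|z_j-\zeta'|$ are at least $\max\{z_i,z_j\}/(4r)$. Hence
$$\beta(z_i)\ge\frac1{27r},\qquad\sum_j|\beta(-z_j)|\le16r^2\sum_j\min\Big\{\frac{z_i}{z_j},\frac{z_j}{z_i}\Big\}\le48r^3.$$

The functions $g_0$ and $g_1$ vanish at infinity and have simple poles, so they have the form required in (8). By (9), their coefficients satisfy $|\alpha_{z_j}|\le2e^{5r}|\beta(-z_j)|$ and $|\alpha_\zeta|,|\alpha_{\zeta'}|\le e^{15r}$. Thus $\sum|\alpha_z|\le e^{Cr}$ for both. Also $|g_0(z_i)|\ge e^{-5r}/(27r)$.

Since $g_0(L+\tau)x=g_0(z_i)u_i/\sqrt p$ and $g_1(L+\tau)x=0$,
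$$\frac{g_0(z_i)}{\sqrt p}\,\sigma(\hat L+\tau)u_i=\sigma(\hat L+\tau)\big[g_0(L+\tau)-g_0(\hat L+\tau)\big]x+\big[g_1(\hat L+\tau)-g_1(L+\tau)\big]x.$$
Now apply (8) and $\|\sigma(\hat L+\tau)\|\le1$. ∎

**The Hard Graphs.** Let $M$ be a large absolute constant. Put $f'=\min\{f,k\}$, $p=\lceil Mk/f'\rceil$ and $h=pf'$. Then $Mk\le h\le(M+1)k$ and $p\asymp1+k/f$.

Given $r\ge1$ and $0<\mu_1\le1$, let $q=e^{1/r}$ and $\mu_i=\mu_1q^{1-i}$ for $1\le i\le p$. Take $h$ *heavy* nodes, divided into $p$ groups of size $f'$. We use two graphs, both with unit edge weights:

- In $\mathcal G_0$ the heavy nodes form a clique, and $\mu_1=1$.
- In $\mathcal G_1$ the heavy nodes form one side of a complete bipartite graph. The other side consists of $h$ loopless *light* nodes, and $\mu_1=h^{-4}$.

In both graphs, self-loops raise the degree of each node of group $i$ to $h/\mu_i$.

**Their Eigenvectors.** Write eigenvectors of $L$ as $u=D^{1/2}y$, so that $(D-A)y=\lambda Dy$. Every zero-sum $y$ supported on group $i$ has eigenvalue $\mu_i$. Choosing an orthonormal basis in each group gives $f'-1$ families of eigenvectors, each with eigenvalues $\mu_1,\dots,\mu_p$.

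Next let $y$ equal $\mu_i/(\mu_i-\lambda)$ on group $i$, and $1$ on any light nodes. Substitution shows that this is an eigenvector in $\mathcal G_\chi$, $\chi\in\{0,1\}$, when
$$\Phi(\lambda):=\sum_{i=1}^p\frac\lambda{\lambda-\mu_i}=\chi p\lambda.$$
On $(\mu_{i+1},\mu_i)$ the function $\Phi(\lambda)-\chi p\lambda$ decreases from $+\infty$ to $-\infty$, so it has one root $\nu_i$. In $\mathcal G_1$ there is a further root $\nu_0\in(1,1+\mu_1)$. For $1\le i\le p-2$, telescoping gives
$$\Phi(\nu_i/q)=\Phi(\nu_i)+\frac{\nu_i}{\nu_i-q\mu_1}-\frac{\nu_i}{\nu_i-\mu_p}<\chi p\nu_i-1<0.$$
Hence $\nu_{i+1}<\nu_i/q$. In $\mathcal G_1$ also $\nu_1<\nu_0/q$. These eigenvectors form the last family.

We now have $f'$ families of orthonormal eigenvectors, each of size at most $p$. Within a family, the eigenvalues are at least $\mu_p$ and their logarithms are at least $1/r$ apart. Call the eigenvector for $\nu_0$ the *top* vector $u_0$, and call the other $h-1$ vectors *low*.

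**The Instance.** Take any number of disjoint copies of $\mathcal G_\chi$. Each family gives one feature: the sum of its vectors, repeated in all copies and normalized. Any remaining features are zero. Consider a sparsifier with at most $kn$ edges whose smoothing error on these features is at most $\xi$.

For an eigenpair $(\lambda,u)$ in one copy, define $\theta(u)=\|(\hat L-\lambda)(\hat L+\lambda+2\tau)^{-1}u\|$. We will choose $\tau$ so that Lemma A.1 applies with parameter at most $4r$. The mean of $\theta(u)^2$ over the copies is then at most $\theta^2$, where
$$\theta=\sqrt p\,e^{Cr}\xi.$$
By Markov's inequality, some copy satisfies
$$\#\{\text{retained edges}\}\le8kh,\qquad\sum_{u\text{ low}}\theta(u)^2\le4h\theta^2,\qquad\theta(u_0)\le2\theta,\tag{10}$$
where the last condition applies only to $\mathcal G_1$. From now on we work in that copy.

**The First-Order Obstruction.** Use $\mathcal G_0$. For $1\le J\le\min\{\Lambda,p\}$, choose $r=p/J$ and $\tau=e^{1-J}\in[1/K,1]$. All nonzero eigenvalues lie in $[e^{-J},1]$. On this interval the derivative of $\ln(\lambda+\tau)$ with respect to $\ln\lambda$ is at least $\frac14$, so Lemma A.1 applies with parameter $4r$.

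Let $Y=(\hat L+3)^{-1}(\hat L-L)$. It annihilates $D^{1/2}\mathbf 1$, and the low vectors form an orthonormal basis of the orthogonal complement. Since $\lambda+2\tau\le3$, we have $\|Yu\|\le\theta(u)$, and so $\|Y\|_F\le2\theta\sqrt h$. Also $\|\hat L-L\|_F\le(\|\hat L-L\|+4)\|Y\|_F$. Therefore either $2\theta\sqrt h>\frac12$, or $\|\hat L-L\|_F\le16\theta\sqrt h$.

By (10), at least $h^2/4$ edges were removed. Each contributes two entries of magnitude at least $e^{-J}/h$ to $\hat L-L$, so $\|\hat L-L\|_F\ge e^{-J}/\sqrt2$. In either case $\theta\ge e^{-J}/(32\sqrt h)$, that is,
$$\xi\ge\frac{e^{-J-Cp/J}}{32\sqrt{hp}}.\tag{11}$$
Taking $J=\min\{\Lambda,\sqrt p\}$ gives
$$R(k)\ge a\,h^{-1/2}e^{-C\sqrt p-Cp/\Lambda}.\tag{12}$$

**The Second-Order Obstruction.** We next prove
$$R(k)\ge\frac{a\,e^{-Cp/\Lambda}}{h\sqrt p}.\tag{13}$$
If $\Lambda\le10\ln h$, this follows from (11) with $J=\min\{\Lambda,p,\frac12\ln h\}$, because $e^{-J}\ge h^{-1/2}$ and $p/J\le1+20p/\Lambda$.

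Otherwise use $\mathcal G_1$, with $r=\max\{1,2p/\Lambda\}$ and $\tau=0$. Lemma A.1 applies because $\mu_p\ge h^{-4}e^{-\Lambda/2}\ge1/K$. It suffices to show that $\theta>1/h$. Suppose instead that $\theta\le1/h$. We derive incompatible bounds on the trace of a Schur complement.

Below, $O(\cdot)$ hides constants independent of $M$. We index light nodes by $j$ and heavy nodes by $v$. Write $\|y\|_D=\|D^{1/2}y\|$ and $\hat d_j=\sum_v\hat w_{jv}$.

*Step 1: light degrees are nearly preserved.* Let $\lambda=\nu_0$, and let $y$ be the corresponding vector, equal to $1$ on light nodes. On group $i$ we have $|y_v|\le2\mu_i$, so $\|y\|_D^2\le2h^2$. Define $y'$ by
$$(\hat L+\lambda)D^{1/2}y'=2\lambda D^{1/2}y.$$
Then $\|y'-y\|_D=\theta(u_0)\|y\|_D\le3$. Light degrees equal $h$ and heavy degrees are at least $h^5$. Hence $\sum_j(y'_j-1)^2\le9/h$ and $|y'_v|\le h^{-2}$.

Row $j$ of the equation defining $y'$ reads
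$$\sum_v\hat w_{jv}(y'_j-y'_v)=\lambda h(2-y'_j).$$
It follows that $\hat d_j=h\big(1+O(|y'_j-1|+h^{-2})\big)$. Since $|y'_j-1|\le3/\sqrt h$ and $\sum_j|y'_j-1|\le3$,
$$\hat d_j\ge h/2\ \text{ for all }j,\qquad\sum_j\hat d_j\le h^2+O(h).\tag{14}$$

*Step 2: sparsity lowers the trace.* Let $\hat w_j=(\hat w_{jv})_v\in\mathbb R^h$. Eliminating the light nodes gives the Schur complement
$$S=\sum_j\Big(\operatorname{diag}(\hat w_j)-\hat w_j\hat w_j^\top/\hat d_j\Big),$$
which satisfies $S\succeq0$ and $S\mathbf 1=0$. If node $j$ retains $k_j$ edges, then $\|\hat w_j\|^2\ge\hat d_j^2/k_j$. By (10), $\sum_j1/k_j\ge h^2/(8kh)\ge M/8$. With (14), this gives
$$\operatorname{tr}S\le\sum_j\hat d_j(1-1/k_j)\le h^2+O(h)-Mh/16.\tag{15}$$

*Step 3: accuracy keeps the trace large.* Let $u=D^{1/2}y$ be a low unit vector, with eigenvalue $\lambda\le h^{-4}$. Let $g$ be the heavy part of $y$, and let $\ell$ be its constant value on the light nodes. For two low vectors,
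$$u^\top Lu'=h\langle g-\ell\mathbf 1,\,g'-\ell'\mathbf 1\rangle.$$
Thus the $h-1$ vectors $\sqrt{h/\lambda}\,(g-\ell\mathbf 1)$ are orthonormal, and
$$\operatorname{tr}S\ge h\sum_{u\text{ low}}g^\top Sg/\lambda.\tag{16}$$

Extend $g$ to the light nodes by $\hat y_j=\sum_v\hat w_{jv}g_v/\hat d_j$, and put $\hat u=D^{1/2}\hat y$. Then $g^\top Sg=\hat u^\top\hat L\hat u$. Each $\hat y_j$ is an average of entries of $g$, so $|\hat y_j-\ell|^2\le\|g-\ell\mathbf 1\|^2=\lambda/h$. Hence $\|\hat u-u\|\le\sqrt{h\lambda}\le1/h$.

For $t\ge0$, the function $\sigma(t)=(\lambda-t)/(\lambda+t)$ satisfies $|\sigma|\le1$ and $t/\lambda=(1-\sigma)/(1+\sigma)\ge1-2\sigma$. Therefore
$$g^\top Sg/\lambda\ge\|\hat u\|^2-2\|\hat u\|\,\|\sigma(\hat L)\hat u\|\ge1-4\theta(u)-6/h.$$
By (10) and Cauchy–Schwarz, $\sum_{u\text{ low}}\theta(u)\le2h\theta\le2$. Substituting in (16) gives
$$\operatorname{tr}S\ge h^2-15h.$$
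For large $M$ this contradicts (15), which proves (13).

Since $h\asymp k$ and $p\asymp1+k/f$, the bounds (12) and (13) match the two terms of $\Psi$. With (7), they give $R(k)\ge\Psi(Ck)$. ∎

### A.5 Proof of Corollary 4.5

Since $\Psi(1)>\frac13$, we have $\Psi^{-1}(\xi)\ge1$, and Theorem 4.4 gives $k^*\asymp\Psi^{-1}(\xi)$. It remains to invert $\Psi$ on $k\ge1$.

**Bounded Depth.** We have $k^{-1/2}e^{-1-2k/f}\le\Psi(k)\le2k^{-1/2}e^{-k/(f\Lambda)}$. The solution of $se^s=y$ is of order $\ln(1+y)$, which gives the first row.

**High Accuracy.** Write $k=f\Lambda y$. If $\xi\le(2f\Lambda)^{-3}$, then
$$\xi^{1/2}e^{-5y/2}\le e^{-y}(2k)^{-3/2}\le\Psi(k)\le2e^{-y}.$$
So $\Psi(k)=\xi$ forces $y\asymp\ln(1/\xi)$, which gives the second row.

**Unbounded Depth.** Let $k=f^{1/3}\xi^{-2/3}$ and $s=k/f$. If $\xi\le f^{-2}$, then $s\ge f^{2/3}\ge1$. The second term of $\Psi(k)$ is of order $1/(k\sqrt s)=\xi$. The first term equals $\xi\sqrt f\,se^{-\sqrt s}\le\xi s^{7/4}e^{-\sqrt s}=O(\xi)$. Hence $\Psi(k)\asymp\xi$, and (7) gives the third row. ∎
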